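\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fT}{\mathfrak T}
\newcommand{\KL}{\operatorname{KL}}

\title{Optimal Regret in Adversarial MDPs with Hard Constraints\\ for Any Prior Knowledge}
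\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic \emph{constrained Markov decision processes} with adversarial losses, in which unknown stochastic constraints must hold in every episode. A learner needs prior knowledge to act at all. When this knowledge is a baseline policy with margin $d>0$, \citet{zuo2026} show that the optimal regret is of order $\sqrt T/\rho+1/(d\rho)$, where $\rho$ is the Slater margin. We determine the optimal regret for \emph{every} form of prior knowledge. The knowledge is an arbitrary set of models, and a candidate regret bound is an arbitrary function $f\geq\sqrt T$ of the model. We prove that $f$ is achievable if and only if it dominates an explicit ratio of distance to information on pairs of models. The equivalence holds at every horizon, up to a factor polynomial in the size of the process and in $\log(T/\delta)$, and one algorithm attains it. In particular, no margin is needed. For all $d\geq0$, the optimal regret is $\sqrt T/\rho+1/((d+\sigma^2)\rho)$, where $\sigma$ measures the policy gradient of the costs at the baseline. If the thresholds are set by the unknown costs of the baseline, the leading term becomes $(T/\rho)^{2/3}$. For semialgebraic knowledge, the possible regret exponents are exactly the rationals in $[1/2,1]$.
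\end{abstract}

\section{Introduction}
Learning systems that treat patients, spend budgets, or drive machines have to respect their operating limits while they learn. Constrained Markov decision processes (CMDPs) express such limits as bounds on expected cumulative costs \citep{altman1999}. The constraints are \emph{hard} when, with high probability, they hold in all episodes. We consider hard constraints with unknown transitions, stochastic costs, adversarial losses, and bandit feedback.

There are no data in the first episode, so safety must rest on prior knowledge. Regret analyses for CMDPs have concentrated on one form of it, a baseline policy known to meet the constraints with margin $d>0$. Recently, \citet{zuo2026} separated this known margin from the best margin $\rho$ that exists in the CMDP. They showed that the optimal regret is of order $\sqrt T/\rho+1/(d\rho)$, in which the second term is the price of knowing little.

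This bound diverges at $d=0$. Yet it is common to know that the current policy is acceptable without knowing by how much. The bound also does not apply when the requirement is to do no worse than an incumbent policy with unknown costs. Nor does it say what is gained from several baselines, from partly known dynamics, or from costs that increase with a dose. Each variant seems to call for its own algorithm and its own lower bound. This leads to the following question.
\begin{quote}
\centering
\emph{Given arbitrary prior knowledge, which regret bounds can a learner achieve without ever violating the constraints?}
\end{quote}
We answer it with one complexity measure, a lower bound in terms of this measure, and a matching algorithm, \emph{Information-Directed Optimistic Policy Search} (ID-OPS).

\begin{table}[t]
\caption{Regret under hard constraints and adversarial losses. Logarithmic factors and polynomial factors in the size of the CMDP are omitted. The quantities $\Gamma_T$ and $\sigma$ are defined in \eqref{eq:gamma} and \eqref{eq:sigma}.}
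\label{tab:comparison}
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Algorithm}&\textbf{Prior knowledge}&\textbf{Regret}&\textbf{Lower bound}\\
\midrule
S-OPS \citep{stradi2025}&baseline, $d>0$&$\sqrt T/\min\{d,d^2\}$&$\sqrt T/\rho$\\
MA-OPS \citep{zuo2026}&baseline, $d>0$&$\sqrt T/\rho+1/(d\rho)$&matching\\
\midrule
\textbf{ID-OPS} (Theorem~\ref{thm:zero})&baseline, $d\geq0$&$\sqrt T/\rho+1/((d+\sigma^2)\rho)$&matching\\
\textbf{ID-OPS} (Theorem~\ref{thm:zero})&incumbent, $d\geq0$&$(T/\rho)^{2/3}+1/((d+\sigma^2)\rho)$&matching\\
\textbf{ID-OPS} (Theorem~\ref{thm:main})&arbitrary&$(1+\Gamma_T(f))\,f$, any $f\geq\sqrt T$&matching\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Original Contribution}
We prove the following results, which Table~\ref{tab:comparison} compares with earlier ones.
\begin{itemize}
\item \textbf{All achievable regret bounds} For any set of models and any function $f\geq\sqrt T$ on it, the smallest achievable multiple of $f$ is of order $1+\Gamma_T(f)$ (Theorem~\ref{thm:main}). This determines both the minimax regret and the unknown parameters to which a learner can adapt.
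\item \textbf{One algorithm and one lower bound} ID-OPS attains this multiple without a margin or Slater's condition (Theorem~\ref{thm:upper}). The lower bound uses two models and a constant, known loss vector (Theorem~\ref{thm:lower}).
\item \textbf{New optimal rates} A nonzero policy gradient can replace the margin of the baseline (Theorem~\ref{thm:zero}). We also find all regret exponents of semialgebraic knowledge (Theorem~\ref{thm:exponents}).
\item \textbf{Instance-optimal baseline search} One exploration rule solves baseline search, and every other convex identification task, as fast as any safe learner on every model (Theorem~\ref{thm:search}).
\end{itemize}
As in \citet{zuo2026}, optimality is up to polynomial factors in the size of the CMDP. Our polynomial is larger than theirs, so MA-OPS has the better dependence on size in its own setting. Our results are statistical, and we do not claim that ID-OPS is computationally efficient.

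\subsection{Related Work}
Hard constraints with a strictly feasible baseline were studied for stochastic CMDPs by \citet{liu2021}, \citet{bura2022}, and \citet{yu2025}, for bandits by \citet{pacchiano2021} and \citet{genalti2025}, and for adversarial CMDPs by \citet{stradi2025}. \citet{qiao2026} obtain matching worst-case bounds for safe selection among finitely many policies. All these bounds assume a positive margin. We take two ideas from \citet{zuo2026}: charging the cost of caution to the uncertainty of the policy actually executed, and stopping a change of measure before the learner has collected much information. Our mirror descent and loss estimates follow \citet{neu2015}, \citet{jin2020}, and \citet{stradi2025}.

For general model classes, the closest work is that of \citet{sridharan2025}. They map an optimistic proposal to a safe one by trading additional loss against confidence width, and our policy selection is a relative of this map. They constrain individual actions and observe full losses, and their lower bound separates linear from sublinear regret asymptotically. \citet{saligrama2026} bounds regret from below through the information available before an action that is unsafe in an alternative model, and proves upper bounds under a separate sufficient condition. Expansion of certified sets goes back to \citet{sui2015} and \citet{turchetta2016}. \citet{wang2022} prove instance-dependent bounds for safe identification with linear responses. To our knowledge, matching finite-time bounds for arbitrary knowledge were not available, even for bandits.

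Without constraints, ratios of regret to information underlie information-directed sampling \citep{russo2018} and the decision-estimation coefficient \citep{foster2021,foster2022}. Two-point obstructions to adaptation are classical in statistics \citep{brown1996}, and \citet{lattimore2015} describes the achievable regret vectors in multi-armed bandits. A $T^{2/3}$ rate caused by an unknown threshold also appears in bandits with cost subsidy \citep{sinha2021}.

\section{Preliminaries}\label{sec:setting}
The finite state space $X$ consists of layers $X_0=\{x_0\},X_1,\ldots,X_L=\{x_L\}$, and transitions lead from each layer to the next. The action set $A$ is finite, and there are $m\geq1$ constraints. We write
\[
Z=(X\setminus X_L)\times A,\qquad D=|X||A|+m .
\]
Thus $L\leq D$, $|X|+m\leq D$, and $|Z|+m+1\leq D$.

A \emph{model} $\theta=(P,G)$ consists of a transition kernel and mean costs $G=[g_1,\ldots,g_m]\in[0,1]^{Z\times m}$. Its \emph{coordinates at} $z\in Z$ are the at most $D$ numbers $P(x'\mid z)$ and $g_i(z)$, which we denote by $\theta_{z,j}$. The cost matrices of the episodes are i.i.d., have entries in $[0,1]$ and mean $G$, and are independent of all other randomness. Their law is otherwise arbitrary. Before episode $t\in[T]$, an adaptive adversary chooses $\ell_t\in[0,1]^Z$. The learner observes its trajectory and the losses and costs along it.

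As in \citet{zuo2026}, the learner may draw a Markov policy at random when the episode starts. We call such a mixture a \emph{policy}. We identify it with the vector $p$ that assigns to each trajectory $\mathbf z=(z_0,\ldots,z_{L-1})$ the expectation of $\prod_k\pi(a_k\mid x_k)$ over the drawn Markov policy $\pi$. The probability of $\mathbf z$ is then $p(\mathbf z)\prod_kP(x_{k+1}\mid z_k)$. Policies form a polytope $\Pi$ in a space of dimension at most $|Z|^L<D^L$. The \emph{occupancy} $q^{\theta,p}\in[0,1]^Z$ lists the probabilities of visiting each pair. It is linear in $p$, and its entries sum to $L$.

\subsection{Hard Constraints with Arbitrary Prior Knowledge}
The \emph{prior knowledge} is a set $\cK$ of models that contains the true one, together with a threshold function $\alpha:\cK\to\mathbb R^m$. We assume no regularity of either. The feasible policies and their occupancies are
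\[
\cF(\theta)=\{p\in\Pi:G^\top q^{\theta,p}\leq\alpha(\theta)\},\qquad
\cQ(\theta)=\{q^{\theta,p}:p\in\cF(\theta)\}.
\]
A learner that selects $p_1,\ldots,p_T$ has regret
\[
R_T=\sum_{t=1}^T\ell_t^\top q^{\theta,p_t}-\min_{y\in\cQ(\theta)}\sum_{t=1}^T\ell_t^\top y .
\]
It is \emph{$\delta$-safe} if, for every $\theta\in\cK$, cost law, and adversary, all its policies lie in $\cF(\theta)$ with probability at least $1-\delta$. A function $f$ on $\cK$ is \emph{achievable} if, under the same quantifiers, some learner has both feasibility in all episodes and $R_T\leq f(\theta)$ with probability at least $1-\delta$. A \emph{target} is any function $f:\cK\to[\sqrt T,LT]$.

\begin{assumption}[Common feasible policy]\label{ass:common}
The set $\bigcap_{\theta\in\cK}\cF(\theta)$ is nonempty.
\end{assumption}
We make this assumption throughout, and it is necessary when $\delta<D^{-L}$. Indeed, Helly's theorem says that if compact convex subsets of $\mathbb R^k$ have empty intersection, then so do at most $k+1$ of them. If the assumption fails, the first policy is therefore always infeasible in one of at most $D^L$ fixed models.

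We use the constants
\[
u=\log\frac{8D^2T}{\delta},\qquad \epsilon_0=\frac1{2600D},\qquad \delta_0=10^{-5}D^{-2L}.
\]
We write $a\lesssim b$ if $a\leq c(Du)^cb$ for a universal constant $c$, and $a\asymp b$ if also $b\lesssim a$. Our lower bounds concern $\delta_0$-safe learners. Since $\log(1/\delta_0)=\mathcal O(L\log D)$, this confidence level costs only a polynomial factor to any algorithm whose regret is polylogarithmic in $1/\delta$ (see also Remark~\ref{rem:delta}).

\section{The Distance-to-Information Ratio}\label{sec:ratio}
Let $H(\nu,\nu')^2=\sum_o(\sqrt{\nu(o)}-\sqrt{\nu'(o)})^2$ be the squared Hellinger distance, and let $h(a,b)$ be the Hellinger distance between Bernoulli laws with means $a$ and $b$. Total variation is at most $H$, and $H^2$ is at most both $2$ and the relative entropy. For $a,b\in[1/4,3/4]$, we have $h(a,b)^2\leq2(a-b)^2$.

Fix $\theta\in\cK$ and $n\in(0,\infty)^Z$, and think of $n_z$ as a number of samples at $z$. The models that these samples cannot exclude, and the policies that they \emph{certify}, are
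\[
\cN_\theta(n)=\bigl\{\theta'\in\cK:\ h(\theta_{z,j},\theta'_{z,j})^2\leq1/n_z\ \text{for all }z,j\bigr\},\qquad
\cS_\theta(n)=\bigcap_{\theta'\in\cN_\theta(n)}\cF(\theta').
\]
The set $\cS_\theta(n)$ is nonempty, compact, and convex. We define the \emph{information} of a policy $p$ and the \emph{distance-to-information ratio} of a vector $y$ by
\begin{equation}\label{eq:ratio}
\iota_{\theta,n}(p)=\sum_{z\in Z}\frac{q^{\theta,p}(z)}{n_z},\qquad
r_{\theta,n}(y)=\min_{p\in\cS_\theta(n)}\frac{\|q^{\theta,p}-y\|_1}{\iota_{\theta,n}(p)} .
\end{equation}
A learner that wants $y$ but plays $p$ loses at most the numerator in each episode. After about $1/\iota_{\theta,n}(p)$ episodes, some count has grown appreciably. The ratio is thus the regret paid for one such step of progress.

For a target $f$, we set
\begin{equation}\label{eq:gamma}
\Gamma_T(f,\theta)=\sup\frac{r_{\theta,n}(w_1y_1+w_2y_2)}{w_1f(\theta_1)+w_2f(\theta_2)},\qquad
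\Gamma_T(f)=\sup_{\theta\in\cK}\Gamma_T(f,\theta).
\end{equation}
The first supremum is over $n\in(0,T]^Z$, models $\theta_1,\theta_2\in\cN_\theta(n)$, occupancies $y_j\in\cQ(\theta_j)$, and weights $w_1,w_2\geq0$ with $w_1+w_2=1$. This definition involves neither losses nor learners.

\begin{theorem}[Achievable regret bounds]\label{thm:main}
Let $\delta\leq\delta_0$. For every prior knowledge, horizon $T$, and target $f$,
\[
\inf\{c\geq1:\ cf\text{ is achievable}\}\asymp1+\Gamma_T(f).
\]
\end{theorem}

The constant target $f\equiv\sqrt T$ gives the minimax regret $R_T^\star$, the infimum of all achievable constants. The ratio is quasiconvex in $y$ (Lemma~\ref{lem:pairs}), so $\sqrt T\,\Gamma_T(\sqrt T,\theta)$ equals
\[
\fR_T(\theta)=\sup\bigl\{r_{\theta,n}(y):\ n\in(0,T]^Z,\ \theta'\in\cN_\theta(n),\ y\in\cQ(\theta')\bigr\}.
\]
Hence
\begin{equation}\label{eq:minimax}
\sqrt T+R^\star_T\asymp\sqrt T+\sup_{\theta\in\cK}\fR_T(\theta).
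\end{equation}

\begin{remark}[Two models are needed]\label{rem:two}
In general, no learner has the best regret on every model. Take $L=1$, actions $a_0,a_1,a_2$, thresholds $(1/2,1)$, $\cK=\{\theta_1,\theta_2\}$, and $B=T^{3/4}\geq8$. All mean costs equal $1/2$, except that $g_1(a_2)=1$ in $\theta_1$ and $g_2(a_1)=1/2+1/\sqrt{2B}$ in $\theta_2$. Up to logarithms, never using $a_2$ allows regret $\sqrt T$ on $\theta_1$, and first identifying the model through $a_1$ allows regret $B$ on $\theta_2$.

These two bounds are incompatible. Let $n=(T,B,1/2)$, $w_2=B/T$, and $y=(w_1,0,w_2)$. A certified policy $(1-\lambda,\lambda,0)$ has distance at least $\lambda+w_2$ from $y$ and information at most $(\lambda+w_2)/B$. Hence $r_{\theta_1,n}(y)\geq B$, and $\Gamma_T(f)\geq T^{1/4}/2$ for $f=(\sqrt T,B)$.
\end{remark}

\section{ID-OPS: How to Use Any Prior Knowledge}\label{sec:algorithm}
ID-OPS runs mirror descent over optimistic occupancies and then plays a certified policy. Its pseudocode is given in Algorithm~\ref{alg:main}, where $\KL(v\|v')=\sum_j(v_j\log(v_j/v_j')-v_j+v_j')$ and $I_t(z)$ indicates a visit to $z$ in episode $t$.

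\begin{algorithm}[t]
\caption{ID-OPS}\label{alg:main}
\begin{algorithmic}[1]
\Require $\cK,\alpha,T,\delta$, and a target $f$ (by default $f\equiv\sqrt T$)
\State $\eta\gets1/\sqrt T$, \ $\widetilde v_1\gets(1,\ldots,1)\in\mathbb R^Z\times\mathbb R$
\For{$t=1,\ldots,T$}
\State Build $n_t$ and $\cC_t$ by \eqref{eq:conf}, and pick any $\widetilde\theta_t\in\cC_t$
\State $\cS_t\gets\bigcap_{\theta'\in\cC_t}\cF(\theta')$\Comment{Certified policies}
\State $\cV_t\gets\overline{\operatorname{conv}}\{(y,f(\theta')/\sqrt T):\theta'\in\cC_t,\ y\in\cQ(\theta')\}$
\State $v_t=(y_t,\mu_t)\gets\argmin_{v\in\cV_t}\KL(v\|\widetilde v_t)$\Comment{Optimistic search}
\State $p_t\gets\argmin_{p\in\cS_t}\|q^{\widetilde\theta_t,p}-y_t\|_1/\iota_{\widetilde\theta_t,n_t}(p)$\label{line:select}\Comment{Safe exploration}
\State Execute $p_t$, and set $e_t\gets\|q^{\widetilde\theta_t,p_t}-y_t\|_1$
\State $\overline q_t(z)\gets\sup_{\theta'\in\cC_t}q^{\theta',p_t}(z)$ and $\widehat\ell_t(z)\gets\ell_t(z)I_t(z)/(\overline q_t(z)+\eta)$ for $z\in Z$
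\State $\widetilde v_{t+1}\gets v_t\exp(-\eta c_t)$ coordinatewise, where $c_t=(\widehat\ell_t,\ e_t/\mu_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Confidence sets}
We replace every observed cost $c$ by an independent Bernoulli variable with mean $c$. Let $N_t(z)$ count the visits to $z$ before episode $t$, and let $\widehat\theta_{t,z,j}$ be the corresponding empirical means, with any value in $[0,1]$ if $N_t(z)=0$. We set
\begin{equation}\label{eq:conf}
n_{t,z}=\frac{\max\{1,N_t(z)\}}{4u},\qquad
\cC_t=\bigl\{\theta'\in\cK:\ N_t(z)\,h(\widehat\theta_{t,z,j},\theta'_{z,j})^2\leq u\ \text{for all }z,j\bigr\},
\end{equation}
and we use $\cC_t=\cK$ if this set is empty. Because of the rounding, only finitely many sets $\cC_t$ can occur. Irregular $\cK$ and $f$ therefore cause no measurability problems.

\paragraph{Safe exploration}
Line~\ref{line:select} replaces the rule of mixing with a baseline. When $y_t$ is nearly certified, it can play a policy close to $y_t$. Otherwise, it can move far away to collect information. No separate search phase is needed.

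\paragraph{Adaptation to the target}
The extra coordinate $\mu_t\geq1$ is the average of $f/\sqrt T$ over the models that make up $y_t$. Its loss $e_t/\mu_t$ charges the whole distance $e_t$ to mirror descent, while a comparator from the true model $\theta$ is charged only in proportion to $f(\theta)$. The algorithm thus stops pursuing a model with a large target when this becomes too expensive for a model with a small one. For a constant target, this coordinate never moves.

\section{Theoretical Guarantees}\label{sec:guarantees}
\subsection{Main Result}
\begin{theorem}[Regret and feasibility]\label{thm:upper}
Let $\delta\in(0,1)$, let $f$ be a target, and let $\theta\in\cK$ be the true model. With probability at least $1-\delta$, ID-OPS selects only feasible policies and
\[
R_T\leq\mathcal O\bigl(D^9u^4\bigr)\,\bigl(1+\Gamma_T(f,\theta)\bigr)\,f(\theta).
\]
In particular, the default target gives $R_T\lesssim\sqrt T+\fR_T(\theta)$.
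\end{theorem}
The algorithm is not given $\Gamma_T$ or $\fR_T$. By \eqref{eq:minimax}, its default version is minimax optimal for every prior knowledge, up to the polynomial factor and the additive $\sqrt T$.

\subsection{Proof Analysis}
The proof, given in Appendix~\ref{app:upper}, rests on three facts. First, the information of a policy is the same in all models of $\cC_t$ up to a polynomial factor, although its occupancy may differ greatly. Line~\ref{line:select} therefore nearly minimizes the true ratio. Second, every point of $\cV_t$ is a limit of averages of at most $D$ two-model mixtures, so \eqref{eq:gamma} bounds the ratio at $y_t$. Together, these facts give $e_t/\mu_t\lesssim(1+\Gamma_T(f,\theta))\sqrt T\,\iota_{\theta,n_t}(p_t)$. Third, the total information of any learner is at most $16Du^2$. This bounds the loss of the comparator in the extra coordinate, which is the main term of the regret.

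\section{Regret Lower Bound}\label{sec:lower}
In our lower bounds, all costs are independent Bernoulli variables. The loss vector is constant and may be revealed to the learner.

\begin{theorem}[Lower bound on the regret]\label{thm:lower}
The following statements hold for every prior knowledge and horizon.
\begin{enumerate}
\item[(a)] Let $f$ be a target, and let $8D^2\leq\gamma<\Gamma_T(f)$. There are $\theta_1,\theta_2\in\cK$ and a loss vector such that every $\delta_0$-safe learner has, on one of the models $\theta_j$, regret $R_T\geq\epsilon_0\gamma f(\theta_j)/8$ with probability at least $1/16$.
\item[(b)] Let $\theta\in\cK$, $n\in(0,T]^Z$, and $y\in\cQ(\theta)$. There is a loss vector such that every $\delta_0$-safe learner has, on $\theta$, regret $R_T\geq\epsilon_0r_{\theta,n}(y)/4$ with probability at least $0.97$.
\end{enumerate}
\end{theorem}

The difficulty is that a safe learner need not play certified policies. It may select a random policy that is always infeasible in some plausible model, but rarely in any fixed one. We show that it must still avoid every fixed \emph{convex} set of uncertified policies until it has collected information $\epsilon_0$. By Helly's theorem, at most $D^L$ models witness the infeasibility of all policies in such a set. A change of measure through Pinsker's inequality would not survive a union bound over these models. We therefore remove one exceptional event, common to all of them, and bound second moments of likelihood ratios. The minimax theorem then gives a loss vector for which the policies with cheap information form such a convex set. The proof is in Appendix~\ref{app:lower}.

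\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives the upper bound. Conversely, let $cf$ be achievable with $c\geq1$ and $\delta\leq\delta_0$. Theorem~\ref{thm:lower}(a) then forces $\Gamma_T(f)\leq\max\{8D^2,8c/\epsilon_0\}$.
\end{proof}

\begin{remark}
The proof gives a local-to-global principle. Suppose that, for every pair of models and every known constant loss, some $\delta_0$-safe learner meets $f$ on both models with probability above $15/16$. Then ID-OPS meets $f$, up to the polynomial factor, on all models and against all adversaries.
\end{remark}

\section{Applications}\label{sec:applications}
The proofs for this section are in Appendices~\ref{app:zero}--\ref{app:search}.

\subsection{Baselines without a Margin}
Fix a known Markov policy $\pi^\diamond$ and $d\in[0,L]$. We compare two kinds of knowledge.
\begin{enumerate}
\item[(A)] \emph{Baseline.} The thresholds $\alpha\in[0,L]^m$ are fixed, and $\cK=\{\theta:G^\top q^{\theta,\pi^\diamond}\leq\alpha-d\mathbf1\}$.
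\item[(B)] \emph{Incumbent.} The set $\cK$ contains all models, and $\alpha(\theta)=G^\top q^{\theta,\pi^\diamond}+d\mathbf1$.
\end{enumerate}
The margin of a policy is $s_\theta(p)=\min_i(\alpha_i(\theta)-g_i^\top q^{\theta,p})$, and the Slater margin is $\rho=\max_ps_\theta(p)$. Let $\Delta_i(x,a)=Q_i(x,a)-V_i(x)$ be the advantage function of $\pi^\diamond$ for cost $i$. Here $Q_i(x,a)$ and $V_i(x)$ are the expected remaining costs from $(x,a)$ and from $x$. Define
\begin{equation}\label{eq:sigma}
\sigma^2=\min_{\Delta\in\operatorname{conv}\{\Delta_1,\ldots,\Delta_m\}}\ \sum_{z\in Z}q^{\theta,\pi^\diamond}(z)\Delta(z)^2 .
\end{equation}
For $m=1$, $\sigma$ is the norm of the policy gradient in the Fisher metric \citep{kakade2001}. In general, it is the corresponding measure of Pareto stationarity \citep{desideri2012}. The learner knows neither $\rho$ nor $\sigma$.

\begin{theorem}[A gradient replaces the margin]\label{thm:zero}
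On every model with $d+\sigma^2>0$, with probability at least $1-\delta$, ID-OPS with the default target selects only feasible policies and satisfies
\[
R_T\lesssim\frac{\sqrt T}\rho+\frac1{(d+\sigma^2)\rho}\quad\text{under (A)},\qquad
R_T\lesssim\Bigl(\frac T\rho\Bigr)^{2/3}+\frac1{(d+\sigma^2)\rho}\quad\text{under (B)}.
\]
Conversely, let $0<d+6\sigma^2\leq\rho\leq1/16$ and $T\geq1/((d+\sigma^2)\rho)$. There is an instance with these parameters, $L=m=1$, and $|A|=4$, on which every $\delta_0$-safe learner has, with probability at least $0.97$, regret at least a universal constant times the corresponding bound.
\end{theorem}

For $d>0$, case (A) contains the dependence on $T,d,\rho$ found by \citet{zuo2026}, and it improves this dependence when $\sigma^2\gg d$. For $d=0$, it is enough that the baseline is feasible and not Pareto stationary. The baseline need not cover any optimal policy. The slower rate in (B) arises because the learner must keep measuring the incumbent in order to locate the threshold.

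\subsection{Regret Exponents}
Call the knowledge \emph{semialgebraic} if $\cK$ and the graph of $\alpha$ are finite Boolean combinations of sets defined by polynomial inequalities. This covers (A), (B), several baselines, known transitions, and linear, low-rank, monotone, or Lipschitz structure.

\begin{theorem}[Classification of rates]\label{thm:exponents}
Fix $\delta\leq\delta_0$. For semialgebraic knowledge, there is a rational $a\in[1/2,1]$ such that $\sqrt T+R_T^\star$ is of order $T^a$ up to logarithmic factors as $T\to\infty$. Every such $a$ occurs with $L=m=1$ and $|A|=2$.
\end{theorem}
For comparison, finite partial monitoring games have only the exponents $0$, $1/2$, $2/3$, and $1$ \citep{bartok2014}.

\subsection{Instance-Optimal Baseline Search}
A \emph{task} assigns to each $\theta\in\cK$ a compact convex set $\cY(\theta)\subset\mathbb R^k$ of correct answers, where $k<D^L$. The baseline search of \citet{zuo2026} is the task
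\[
\cY(\theta)=\{(p,\beta)\in\Pi\times\mathbb R^m:\ G^\top q^{\theta,p}\leq\beta\leq\alpha-(\rho/2)\mathbf1\}.
\]
Call $n$ \emph{unresolved} if $\bigcap_{\theta'\in\cN_\theta(n)}\cY(\theta')=\varnothing$. With the convention $\sup\varnothing=0$, define
\[
\fT(\theta)=\sup_{n\text{ unresolved}}\ \min_{p\in\cS_\theta(n)}\frac1{\iota_{\theta,n}(p)} .
\]
The \emph{greedy rule} outputs a point of $\bigcap_{\theta'\in\cC_t}\cY(\theta')$ as soon as one exists. Until then, it executes a maximizer of $\iota_{\widetilde\theta_t,n_t}$ over $\cS_t$.

\begin{theorem}[Instance-optimal search]\label{thm:search}
With probability at least $1-\delta$, the greedy rule selects only feasible policies, gives no wrong answer, and executes at most $1296D^7u^4\fT(\theta)$ episodes. In particular, it answers if $T$ exceeds this number.

Conversely, consider any learner that, on every model and with probability at least $1-\delta_0$, selects only feasible policies and gives no wrong answer. On every $\theta\in\cK$, it executes at least $\epsilon_0\fT(\theta)/2$ episodes with probability at least $0.97$.
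\end{theorem}
In contrast with Remark~\ref{rem:two}, one rule here competes with learners tailored to the model. Restarting it with doubled horizons and halved failure probabilities removes the need to choose $T$.

\begin{remark}[The confidence level]\label{rem:delta}
The converse in Theorem~\ref{thm:search} does need $\delta_0$ to be exponentially small in $L$. Let $\alpha=0$, and let the first action either quit at no cost or enter a combination lock. One unknown sequence of $L-1$ actions leads to cost one, and every other sequence leaves the lock at no cost. The task is to output a feasible policy that always enters. Without samples from the lock, every certified policy quits, so $\fT(\theta)=\infty$. Yet a uniformly random sequence is a correct answer with probability $1-|A|^{1-L}$.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Properties of the Information and the Ratio}\label{app:properties}
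For $n\in(0,T]^Z$, every policy satisfies $\iota_{\theta,n}(p)\geq L/T$. Hence
\begin{equation}\label{eq:floor}
\iota_{\theta,n}(p)\geq1/T,\qquad\sqrt{\iota_{\theta,n}(p)}\leq\sqrt T\,\iota_{\theta,n}(p).
\end{equation}
Also, two occupancies are at distance at most $2L$, so $\fR_T(\theta)\leq2T$.

\begin{lemma}[Neighboring models]\label{lem:compare}
Let $\theta'=(P',G')\in\cN_\theta(n)$ and $p\in\Pi$. Write $\iota=\iota_{\theta,n}(p)$. Let $q,q'$ be the occupancies and $\mathbb T,\mathbb T'$ the trajectory laws of $p$ under $\theta,\theta'$.
\begin{enumerate}
\item[(a)] $H(\mathbb T,\mathbb T')\leq D\sqrt\iota$. Hence $|q'(z)-q(z)|\leq D\sqrt\iota$ for all $z$, and $\|q'-q\|_1\leq D^2\sqrt\iota$.
\item[(b)] $|g_i'^\top q'-g_i^\top q|\leq2D^2\sqrt\iota$ for all $i$.
\item[(c)] If $n_z\geq1/(4u)$ for all $z$, then $\iota/\kappa\leq\iota_{\theta',n}(p)\leq\kappa\iota$, where $\kappa=9uD^3$.
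\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\mathbb T_k$ be the trajectory law when transitions out of layers $0,\ldots,k-1$ follow $P$ and the others follow $P'$. The laws $\mathbb T_k$ and $\mathbb T_{k+1}$ differ only in the conditional law of $x_{k+1}$. Therefore
\[
H(\mathbb T_k,\mathbb T_{k+1})^2=\sum_{z\in X_k\times A}q(z)H\bigl(P(\cdot\mid z),P'(\cdot\mid z)\bigr)^2\leq|X|\sum_{z\in X_k\times A}\frac{q(z)}{n_z}.
\]
The triangle inequality and Cauchy--Schwarz give $H(\mathbb T,\mathbb T')^2\leq L|X|\iota\leq D^2\iota$. The remaining claims hold because total variation is at most $H$ and $|Z|\leq D$.

(b) We have $|(g_i'-g_i)^\top q|\leq\sum_zq(z)/\sqrt{n_z}\leq\sqrt{L\iota}$ and $|g_i'^\top(q'-q)|\leq D^2\sqrt\iota$.

(c) The two information values are the means of $F(\mathbf z)=\sum_k1/n_{z_k}\leq4uL$ under $\mathbb T$ and $\mathbb T'$. The Euclidean triangle inequality gives
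\[
\sqrt{\iota_{\theta',n}(p)}=\|\sqrt{\mathbb T'F}\|_2\leq\|\sqrt{\mathbb TF}\|_2+\sqrt{4uL}\,H(\mathbb T,\mathbb T')\leq3\sqrt{uD^3}\sqrt\iota .
\]
The other inequality follows by symmetry, since $\theta\in\cN_{\theta'}(n)$.
\end{proof}

\begin{lemma}[Reduction to pairs]\label{lem:pairs}
Let $n\in(0,T]^Z$. The function $r_{\theta,n}$ is continuous and has convex sublevel sets. If $(y,\phi)$ lies in the closed convex hull of $\{(y',f(\theta')):\theta'\in\cN_\theta(n),\,y'\in\cQ(\theta')\}$, then $r_{\theta,n}(y)\leq D\,\Gamma_T(f,\theta)\,\phi$.
\end{lemma}
\begin{proof}
By \eqref{eq:floor}, $r_{\theta,n}$ is $T$-Lipschitz. The set $\{r_{\theta,n}\leq c\}$ is the projection of the convex set $\{(y,p):p\in\cS_\theta(n),\ \|q^{\theta,p}-y\|_1\leq c\,\iota_{\theta,n}(p)\}$, so it is convex.

By continuity and Carath\'eodory's theorem, we may assume that $(y,\phi)$ is a mixture of $k\leq|Z|+2\leq D$ generating points. Every probability vector on $k$ points is the average of $k$ probability vectors supported on at most two points \citep{walker1977}. To see this, remove the smallest weight, complete it to $1/k$ with mass from the largest, and repeat. Thus $(y,\phi)=\frac1k\sum_i(y^i,\phi^i)$ for two-point mixtures $(y^i,\phi^i)$, and $\phi^i\leq k\phi$. It follows that $r_{\theta,n}(y)\leq\max_ir_{\theta,n}(y^i)\leq\Gamma_T(f,\theta)\,k\phi$.
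\end{proof}

\section{Analysis of ID-OPS}\label{app:upper}
Let $\E_t$ denote expectation given the past, $p_t$, and $\ell_t$. We write
\[
q_t=q^{\theta,p_t},\qquad\widetilde q_t=q^{\widetilde\theta_t,p_t},\qquad\iota_t=\iota_{\theta,n_t}(p_t),\qquad\underline y_t=\min\{y_t,\widetilde q_t\},
\]
where the minimum is coordinatewise. We always have $\underline y_t\leq\overline q_t$, $\eta\widehat\ell_t\leq1$, $\mu_t\geq1$, and $e_t\leq2L$.

\subsection{Concentration Bounds}
\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(i)] For all $t$, $\theta\in\cC_t\subseteq\cN_\theta(n_t)$, and hence $\cS_\theta(n_t)\subseteq\cS_t\subseteq\cF(\theta)$.
\item[(ii)] $\sum_t\iota_t\leq16Du^2$.
\item[(iii)] For all $z$, $\sum_t\widehat\ell_t(z)\leq\sum_t\ell_t(z)+u\sqrt T$.
\item[(iv)] $\sum_t\E_t[\widehat\ell_t]^\top\underline y_t\leq\sum_t\widehat\ell_t^\top\underline y_t+L\sqrt{2Tu}$.
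\end{enumerate}
Statements (i) and (ii) hold with this probability for any rule that selects the policies.
\end{lemma}
\begin{proof}
(i) Successive rounded observations of a coordinate are i.i.d.\ Bernoulli variables. For each fixed count $N\geq1$, Chernoff's bound in its relative-entropy form gives $Nh(\widehat\theta_{z,j},\theta_{z,j})^2\leq u$, except with probability $2e^{-u}$. There are at most $D^2T$ triples $(z,j,N)$. Outside these events, $\theta\in\cC_t$ for all $t$. For $\theta'\in\cC_t$, the triangle inequality then gives $h(\theta_{z,j},\theta'_{z,j})^2\leq4u/N_t(z)$ at visited pairs. At unvisited pairs, $h^2\leq2\leq4u$.

(ii) Let $\xi_t=\sum_zI_t(z)/\max\{1,N_t(z)\}\in[0,L]$. Then $\iota_t=4u\,\E_t\xi_t$ and $\sum_t\xi_t\leq|Z|(2+\log T)\leq Du$. Since $e^{-x}\leq1-x/2$ on $[0,1]$, the process $\exp\{\sum_{s\leq t}(\frac12\E_s\xi_s-\xi_s)/L\}$ is a supermartingale. Except with probability $e^{-u}$, we get $\sum_t\E_t\xi_t\leq2Du+2Lu\leq4Du$.

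(iii) Fix $z$ and omit it. Let $b_t=\max\{\overline q_t,q_t\}$ and $\overline\ell_t=\ell_tI_t/(b_t+\eta)$, which equals $\widehat\ell_t$ under (i). Suppose $b_t>0$, and put $x=\eta\ell_t/(b_t+\eta)<1$. Then
\[
\E_te^{\eta\overline\ell_t}=1+q_t(e^x-1)\leq1+\frac{b_tx}{1-x}\leq1+\eta\ell_t\leq e^{\eta\ell_t}.
\]
The same bound is trivial if $b_t=0$. By Markov's inequality, $\sum_t(\overline\ell_t-\ell_t)\leq u/\eta$, except with probability $e^{-u}$.

(iv) We have $\widehat\ell_t^\top\underline y_t\in[0,L]$, so Azuma's inequality gives the claim, except with probability $e^{-u}$.

The failure probabilities sum to at most $(2D^2T+D+2)e^{-u}\leq\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We work on the event of Lemma~\ref{lem:good}, on which all policies are feasible. Let $y^\star\in\cQ(\theta)$ be the best occupancy in hindsight. Set $\mu^\star=f(\theta)/\sqrt T$ and $v^\star=(y^\star,\mu^\star)$. Then $v^\star\in\cV_t$ for all $t$.

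\paragraph{Mirror descent}
Suppose that $\KL(v^\star\|\widetilde v_t)$ is finite, as it is for $t=1$. The generalized Pythagorean inequality for the projection onto $\cV_t$ gives $\KL(v^\star\|v_t)\leq\KL(v^\star\|\widetilde v_t)$. Since $c_t\geq0$ and $e^{-x}\leq1-x+x^2/2$ for $x\geq0$,
\[
\KL(v^\star\|\widetilde v_{t+1})\leq\KL(v^\star\|v_t)+\eta\,c_t^\top(v^\star-v_t)+\frac{\eta^2}2\sum_jv_{t,j}c_{t,j}^2 .
\]
We sum over $t$. Because $1\leq\mu^\star\leq L\sqrt T$, the initial divergence is at most $|Z|+\mu^\star\log\mu^\star\leq D+u\mu^\star$. The last coordinate contributes $e_t^2/\mu_t\leq4L^2$ to the quadratic sum. We obtain
\begin{equation}\label{eq:omd}
\sum_t\Bigl[\sum_zy_t(z)\Bigl(\widehat\ell_t(z)-\frac\eta2\widehat\ell_t(z)^2\Bigr)+e_t\Bigr]
\leq\sum_t\widehat\ell_t^\top y^\star+\mu^\star\sum_t\frac{e_t}{\mu_t}+uf(\theta)+3D^2\sqrt T .
\end{equation}

\paragraph{Loss estimation}
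The factor that multiplies $y_t(z)$ is nonnegative, so we may replace $y_t$ by $\underline y_t$. Since $\underline y_t(z)\widehat\ell_t(z)\leq1$, the sum over $z$ is then at least $\widehat\ell_t^\top\underline y_t-\frac\eta2\sum_z\widehat\ell_t(z)$. By Lemma~\ref{lem:good}(iii),
\[
\frac\eta2\sum_{t,z}\widehat\ell_t(z)\leq D(\sqrt T+u),\qquad
\sum_t\widehat\ell_t^\top y^\star\leq\sum_t\ell_t^\top y^\star+Lu\sqrt T .
\]
Both $\underline y_t$ and $q_t$ are at most $\overline q_t$, so
\[
\E_t[\widehat\ell_t(z)]\,\underline y_t(z)=\frac{\ell_t(z)\underline y_t(z)q_t(z)}{\overline q_t(z)+\eta}\geq\ell_t(z)\underline y_t(z)-\bigl(\overline q_t(z)-q_t(z)+\eta\bigr).
\]
Lemma~\ref{lem:compare}(a) bounds both $\|\overline q_t-q_t\|_1$ and $\|\widetilde q_t-q_t\|_1$ by $D^2\sqrt{\iota_t}$. Also, $\ell_t^\top\underline y_t\geq\ell_t^\top\widetilde q_t-e_t$. Therefore
\[
\E_t[\widehat\ell_t]^\top\underline y_t+e_t\geq\ell_t^\top q_t-2D^2\sqrt{\iota_t}-D\eta .
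\]
By Lemma~\ref{lem:good}(ii) and Cauchy--Schwarz, $\sum_t\sqrt{\iota_t}\leq4u\sqrt{DT}$. We insert these estimates and Lemma~\ref{lem:good}(iv) into \eqref{eq:omd}. Since $f(\theta)\geq\sqrt T$, this gives
\begin{equation}\label{eq:reduction}
R_T\leq\mu^\star\sum_t\frac{e_t}{\mu_t}+\mathcal O(D^3u)\,f(\theta).
\end{equation}

\paragraph{Cost of safe exploration}
Let $p\in\cS_\theta(n_t)\subseteq\cS_t$ attain $r=r_{\theta,n_t}(y_t)$. Lemma~\ref{lem:compare}(a) and \eqref{eq:floor} give $\|q^{\widetilde\theta_t,p}-y_t\|_1\leq(r+D^2\sqrt T)\,\iota_{\theta,n_t}(p)$. By the choice of $p_t$ and two applications of Lemma~\ref{lem:compare}(c),
\[
e_t\leq\kappa(r+D^2\sqrt T)\,\iota_{\widetilde\theta_t,n_t}(p_t)\leq\kappa^2(r+D^2\sqrt T)\,\iota_t .
\]
Since $\cC_t\subseteq\cN_\theta(n_t)$, Lemma~\ref{lem:pairs} gives $r\leq D\,\Gamma_T(f,\theta)\,\mu_t\sqrt T$. Using $\mu_t\geq1$ and Lemma~\ref{lem:good}(ii), we conclude that
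\[
\mu^\star\sum_t\frac{e_t}{\mu_t}\leq\kappa^2D^2\bigl(1+\Gamma_T(f,\theta)\bigr)f(\theta)\sum_t\iota_t\leq1296D^9u^4\bigl(1+\Gamma_T(f,\theta)\bigr)f(\theta).
\]
Together with \eqref{eq:reduction}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $\theta\in\cK$, $n\in(0,\infty)^Z$, a learner, and a constant loss vector, and write $\iota=\iota_{\theta,n}$. Let $\Prob_{\theta'}$ be the law of the interaction under $\theta'$ with independent Bernoulli costs. Let $\tau$ be the first episode with $\sum_{t\leq\tau}\iota(p_t)>\epsilon_0$. The \emph{stopped history} contains everything up to and including the selection of $p_\tau$, but not its execution. If there is no such episode, it contains the whole interaction, including any final answer. Its length is bounded, because $\iota$ is bounded away from zero.

\subsection{Change of Measure}
\begin{lemma}\label{lem:measure}
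There is an event $\cE$ with $\Prob_\theta(\cE)\geq0.99$ such that, for every $\theta'\in\cN_\theta(n)$ and every event $F$ of the stopped history,
\[
\Prob_\theta(F\cap\cE)\leq\sqrt{3\,\Prob_{\theta'}(F)} .
\]
\end{lemma}
\begin{proof}
A visit to $z$ produces $m+1$ independent draws, namely the costs and the next state. Their numbers of possible outcomes add up to at most $2m+|X|\leq2D$. Let $\nu(o)$ be the probability of an outcome of one such draw under $\theta$, and call $o$ \emph{rare} if $\nu(o)<4/n_z$.

Let $J$ be the sum of $1/n_z$ over all visits in the stopped history. Whether an episode is executed in this history is decided before its execution, so $\E_\theta J\leq\epsilon_0$. Let $\cE$ be the event that the stopped history contains no rare outcome and that $J\leq1/(18D)$. A visit to $z$ produces a rare outcome with probability at most $8D/n_z$. With Markov's inequality, we get $\Prob_\theta(\cE^c)\leq8D\epsilon_0+18D\epsilon_0=0.01$.

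Now fix $\theta'\in\cN_\theta(n)$, with outcome probabilities $\nu'$. We have $|\sqrt{\nu(o)}-\sqrt{\nu'(o)}|\leq n_z^{-1/2}$. If $o$ is rare, then $\nu'(o)\leq9/n_z$. Otherwise, $\sqrt{\nu'(o)}\geq\sqrt{\nu(o)}/2$, and so $(\nu(o)-\nu'(o))^2/\nu'(o)\leq9/n_z$. For a draw with $k$ outcomes, it follows that
\[
\sum_{o\text{ not rare}}\frac{\nu(o)^2}{\nu'(o)}=\sum_{o\text{ not rare}}\Bigl[2\nu(o)-\nu'(o)+\frac{(\nu(o)-\nu'(o))^2}{\nu'(o)}\Bigr]\leq1+\frac{9k}{n_z}.
\]
Let $\Lambda$ be the product of $\nu(o)/\nu'(o)$ over all observed outcomes, with $\Lambda=0$ if one of them is rare. By the last display, $\Lambda e^{-18DJ}$ is a supermartingale along the visits under $\Prob_\theta$. Hence $\E_\theta[\Lambda\mathbf1_\cE]\leq e\leq3$. The learner's choices have the same conditional laws in both models, so $\Lambda$ is the likelihood ratio of the stopped history on $\cE$. By Cauchy--Schwarz,
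\[
\Prob_\theta(F\cap\cE)^2\leq\E_\theta[\Lambda\mathbf1_\cE]\;\E_\theta[\mathbf1_{F\cap\cE}/\Lambda]\leq3\,\Prob_{\theta'}(F).\qedhere
\]
\end{proof}

\begin{lemma}[Convex sets of uncertified policies]\label{lem:helly}
Let the learner be $\delta_0$-safe, and let $\cU\subseteq\Pi$ be closed, convex, and disjoint from $\cS_\theta(n)$. Under $\Prob_\theta$, the probability that $\cE$ holds and the stopped history contains a policy in $\cU$ is less than $0.01$.
\end{lemma}
\begin{proof}
The set $\cU$ and the sets $\cF(\theta')$, $\theta'\in\cN_\theta(n)$, are compact and convex, and they have empty intersection. By Helly's theorem, there are at most $D^L$ models in $\cN_\theta(n)$ such that each policy in $\cU$ is infeasible in one of them. For each such model $\theta'$, let $F$ be the event that the stopped history contains a policy outside $\cF(\theta')$. Safety gives $\Prob_{\theta'}(F)\leq\delta_0$. Lemma~\ref{lem:measure} and a union bound give a total probability of at most $D^L\sqrt{3\delta_0}<0.01$.
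\end{proof}

\subsection{The Loss Vector and the Regret}
Let $n\in(0,T]^Z$, and let $y\geq0$ have total mass $L$ and $r=r_{\theta,n}(y)>0$. By \eqref{eq:floor}, $\tau\leq T$. Since $q^{\theta,p}$ and $y$ have equal mass, every $p\in\cS_\theta(n)$ satisfies
\[
\max_{\ell\in[0,1]^Z}\ell^\top(q^{\theta,p}-y)=\tfrac12\|q^{\theta,p}-y\|_1\geq\tfrac r2\iota(p).
\]
The function $\ell^\top(q^{\theta,p}-y)-\frac r2\iota(p)$ is affine in each of $\ell$ and $p$. By the minimax theorem, one $\ell\in[0,1]^Z$ makes it nonnegative for all $p\in\cS_\theta(n)$. We use this loss vector in every episode. The set $\cU=\{p\in\Pi:\ell^\top(q^{\theta,p}-y)\leq\frac r4\iota(p)\}$ satisfies the conditions of Lemma~\ref{lem:helly}. With $\Prob_\theta$-probability at least $0.98$, the event $\cE$ therefore holds together with
\begin{equation}\label{eq:expensive}
\ell^\top(q^{\theta,p_t}-y)>\tfrac r4\iota(p_t)\qquad\text{for all }t\leq\tau .
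\end{equation}

\paragraph{Part (b)}
Let $y\in\cQ(\theta)$. If all policies are feasible, each episode has nonnegative regret, which settles the case $r=0$. For $r>0$, feasibility and \eqref{eq:expensive} give $R_T\geq\sum_{t\leq\tau}\ell^\top(q^{\theta,p_t}-y)\geq r\epsilon_0/4$. This happens with probability at least $0.98-\delta_0\geq0.97$.

\paragraph{Part (a)}
Choose $\theta,n,\theta_j,y_j,w_j$ in \eqref{eq:gamma} such that $y=w_1y_1+w_2y_2$ has $r\geq\gamma\sum_jw_jf(\theta_j)$. Then $r\geq8D^2\sqrt T$. By Lemma~\ref{lem:compare}(a) and \eqref{eq:floor}, every policy satisfies
\[
|\ell^\top(q^{\theta_j,p}-q^{\theta,p})|\leq D^2\sqrt T\,\iota(p)\leq\tfrac r8\iota(p).
\]
Let $S_j=\sum_{t\leq\tau}\ell^\top(q^{\theta_j,p_t}-y_j)$, which is a function of the stopped history. Inequality \eqref{eq:expensive} implies
\[
w_1S_1+w_2S_2\geq\frac{r\epsilon_0}8\geq\frac{\gamma\epsilon_0}8\bigl(w_1f(\theta_1)+w_2f(\theta_2)\bigr).
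\]
One of the events $F_j=\{S_j\geq\gamma\epsilon_0f(\theta_j)/8\}$ must then occur. Hence $\Prob_\theta(F_j\cap\cE)\geq0.49$ for some $j$, and Lemma~\ref{lem:measure} gives $\Prob_{\theta_j}(F_j)\geq0.49^2/3>0.08$. Under $\theta_j$, we have $R_T\geq S_j$ whenever all policies are feasible. The claim thus holds with probability at least $0.08-\delta_0\geq1/16$.\qed

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
\subsection{Upper Bounds}
By Theorem~\ref{thm:upper}, it suffices to bound $\fR_T(\theta)$. Fix $n\in(0,T]^Z$, and write $\iota=\iota_{\theta,n}$. The \emph{certified margin} $\underline s(p)=\inf_{\theta'\in\cN_\theta(n)}s_{\theta'}(p)$ is concave. We have $\cS_\theta(n)=\{\underline s\geq0\}$ and $\underline s(\pi^\diamond)\geq d$.

\begin{lemma}[Certified gradient step]\label{lem:tilt}
There is a policy $p_0$ with $s_\theta(p_0)\geq d+\sigma^2/L^2$. If $\iota(\pi^\diamond)\leq\sigma^2/(100D^5)$, it also satisfies $\underline s(p_0)\geq d+\sigma^2/(2L^2)$.
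\end{lemma}
\begin{proof}
Let $\Delta$ attain the minimum in \eqref{eq:sigma}. Then $|\Delta|\leq L$ and $\sum_a\pi^\diamond(a\mid x)\Delta(x,a)=0$ at every state. First-order optimality gives $\sum_zq^{\theta,\pi^\diamond}(z)\Delta(z)\Delta_i(z)\geq\sigma^2$ for all $i$.

The policy $p_0$ picks a layer uniformly at random, uses the probabilities $\pi^\diamond(a\mid x)(1-\Delta(x,a)/L)$ in that layer, and follows $\pi^\diamond$ elsewhere. In every model, its trajectory law has density $1-W$ with respect to that of $\pi^\diamond$, where $W=L^{-2}\sum_k\Delta(z_k)\in[-1,1]$.

Fix $i$ and $\theta'\in\cN_\theta(n)$. Let $\mathbb T,\mathbb T'$ be the trajectory laws of $\pi^\diamond$ under $\theta,\theta'$, with expectations $\E,\E'$. Put $C=\sum_kg_i(z_k)$ and $C'=\sum_kg_i'(z_k)$. Compared with $\pi^\diamond$, the policy $p_0$ lowers cost $i$ by $\E[WC]$ in $\theta$ and by $\E'[WC']$ in $\theta'$. The terms $\Delta(z_k)$ are martingale differences, so
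\[
\E[W^2]=\frac{\sigma^2}{L^4},\qquad\E[WC]=\frac1{L^2}\sum_zq^{\theta,\pi^\diamond}(z)\Delta(z)\Delta_i(z)\geq\frac{\sigma^2}{L^2}.
\]
This proves the first claim.

Write $\iota_0=\iota(\pi^\diamond)$. We have $\E[(C'-C)^2]\leq L\iota_0$ and, pointwise, $|\mathbb T'-\mathbb T|\leq2\sqrt{\mathbb T}\,|\sqrt{\mathbb T'}-\sqrt{\mathbb T}|+|\sqrt{\mathbb T'}-\sqrt{\mathbb T}|^2$. Cauchy--Schwarz and Lemma~\ref{lem:compare}(a) give
\begin{align*}
|\E'[WC']-\E[WC]|&\leq|\E[W(C'-C)]|+|\E'[WC']-\E[WC']|\\
&\leq\frac{\sigma\sqrt{L\iota_0}}{L^2}+\frac{2D\sigma\sqrt{\iota_0}}L+LD^2\iota_0 .
\end{align*}
For $\iota_0\leq\sigma^2/(100D^5)$, this is at most $0.31\sigma^2/L^2$, which proves the second claim.
\end{proof}

In particular, $0<\rho\leq2L$. Now fix $\theta'\in\cN_\theta(n)$ and $p'\in\cF(\theta')$, and put $y=q^{\theta',p'}$ and $r=r_{\theta,n}(y)$. Let $s_0=(d+\sigma^2)/(2L^2)\leq\rho$. Every certified policy $p$ gives $r\leq2L/\iota(p)$. We are therefore done whenever some certified policy has $\iota(p)\gtrsim s_0\rho$.

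\paragraph{A first margin}
If $d\geq\sigma^2$, the baseline has certified margin at least $s_0$. If $d<\sigma^2$ and $\iota(\pi^\diamond)>\sigma^2/(100D^5)$, we are done. In the remaining case, Lemma~\ref{lem:tilt} applies. We may thus assume that some policy $p_0$ has $\underline s(p_0)\geq s_0$.

\paragraph{The Slater margin}
Let $\omega(p)=2D^2\sqrt{\iota(p)}$. Put $\omega_0=0$ under (A) and $\omega_0=\omega(\pi^\diamond)$ under (B). By Lemma~\ref{lem:compare}(b),
\begin{equation}\label{eq:margin-error}
|s_{\theta''}(p)-s_\theta(p)|\leq\omega(p)+\omega_0\qquad\text{for all }\theta''\in\cN_\theta(n),\ p\in\Pi .
\end{equation}
If $\omega_0>\rho/4$, then $\iota(\pi^\diamond)\gtrsim\rho^2\geq s_0\rho$, and we are done. So let $\omega_0\leq\rho/4$.

Let $p_\rho$ have margin $\rho$ in $\theta$, and write $\omega=\omega(p_\rho)$. Suppose that $\omega>\rho/4$. By \eqref{eq:margin-error}, $\underline s(p_\rho)\geq-\omega$. The mixture of $p_0$ and $p_\rho$ that gives $p_\rho$ the weight $s_0/(s_0+\omega)\geq s_0/(5\omega)$ is then certified. Its information is at least $s_0\omega/(20D^4)\gtrsim s_0\rho$, and we are done. Otherwise, $\omega\leq\rho/4$ and $\underline s(p_\rho)\geq\rho/2$.

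\paragraph{The leading term}
Two applications of \eqref{eq:margin-error} give $\underline s(p')\geq-b$, where $b=2(\omega(p')+\omega_0)$. Define $\lambda\in[0,1)$ by $\lambda\rho/2=(1-\lambda)b$, which is the mixing identity used by \citet{zuo2026}. The policy $p=(1-\lambda)p'+\lambda p_\rho$ is certified, and it satisfies
\[
\|q^{\theta,p}-y\|_1\leq(1-\lambda)\omega(p')+2L\lambda=(1-\lambda)\Bigl(\omega(p')+\frac{4Lb}\rho\Bigr),\qquad\iota(p)\geq(1-\lambda)\iota(p').
\]
By \eqref{eq:floor},
\[
r\lesssim\frac{\omega(p')+\omega_0}{\rho\,\iota(p')}\lesssim\frac{\sqrt T}\rho+\frac{T\omega_0}\rho .
\]
This proves the bound under (A). Under (B), we also have $r\leq2T$ and $r\leq2L/\iota(\pi^\diamond)\lesssim\omega_0^{-2}$. Since $\min\{a,b\}\leq a^{2/3}b^{1/3}$,
\[
r\lesssim\min\{\sqrt T/\rho,\,T\}+\min\{T\omega_0/\rho,\,\omega_0^{-2}\}\leq2(T/\rho)^{2/3}.
\]

\subsection{Lower Bounds}
Choose $\epsilon\in[0,1/4]$ with $\epsilon(1-\epsilon)/16=\sigma^2$, and set $s=d+\epsilon/4$. Then $d+\sigma^2\leq s\leq d+6\sigma^2\leq\rho$, and $T\geq1/(s\rho)\geq1/\rho^2$. On the actions $a_0,\ldots,a_3$, let
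\[
\pi^\diamond=(1-\epsilon,\epsilon,0,0),\qquad g=\bigl(\tfrac12,\ \tfrac34,\ \tfrac12+s-\rho,\ \tfrac12+s\bigr).
\]
Under (B) the threshold of this model $\theta$ is $1/2+s$, and under (A) we fix it at this value. The margins of the actions are $(s,s-1/4,\rho,0)$, so $\theta$ has the required parameters. We apply Theorem~\ref{thm:lower}(b) three times. Unspecified entries of $n$ equal $T$, and all means below lie in $[1/4,3/4]$.

\paragraph{The exploration term}
Take $n_{a_2}=1/(8\rho^2)$, and let $y$ be the point mass at $a_2$. Raising $g(a_2)$ by $2\rho$ gives a model in $\cN_\theta(n)$. A certified policy therefore has weight $\lambda\leq s/(s+\rho)\leq1/2$ on $a_2$. Its distance from $y$ is at least $1$, and its information is at most $8\rho^2\lambda+1/T\leq9s\rho$. Hence $r_{\theta,n}(y)\geq1/(9s\rho)$.

\paragraph{The leading term under (A)}
Let $y$ be the point mass at $a_3$. Raising $g(a_3)$ by $\xi=1/\sqrt{2T}\leq\rho$ gives a model in $\cN_\theta(n)$. A certified policy therefore has weight $\lambda\geq\xi/(2\rho)$ outside $a_3$. Its distance from $y$ is $2\lambda$, and its information is $1/T$. Hence $r_{\theta,n}(y)\geq\sqrt{T/2}/\rho$.

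\paragraph{The leading term under (B)}
Keep this $y$, let $\xi=(\rho/T)^{1/3}\leq\rho$, and take $n_{a_0}=n_{a_1}=1/(2\xi^2)\leq T$. Lowering $g(a_0)$ and $g(a_1)$ by $\xi$ gives a model in $\cN_\theta(n)$ in which $a_3$ has margin $-\xi$ and no margin exceeds $\rho$. Again $\lambda\geq\xi/(2\rho)$, and so $1/T=\xi^3/\rho\leq2\lambda\xi^2$. The information is at most $2\lambda\xi^2+1/T\leq4\lambda\xi^2$. Hence $r_{\theta,n}(y)\geq(T/\rho)^{2/3}/2$.

In each case, we use the loss vector that belongs to the larger of the two terms.\qed

\section{Proof of Theorem~\ref{thm:exponents}}\label{app:exponents}
For real $T\geq1$, the function $\sqrt T+\sup_\theta\fR_T(\theta)$ is defined by a first-order formula over the reals. By the Tarski--Seidenberg theorem, it is semialgebraic. A positive semialgebraic function of one variable has a Puiseux expansion at infinity, so it is asymptotic to $cT^a$ with $c>0$ and $a$ rational \citep{bochnak1998}. Our function lies between $\sqrt T$ and $3T$, so $a\in[1/2,1]$. Equation \eqref{eq:minimax} proves the first claim.

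Now fix a rational $a\in[1/2,1]$, and put $b=2/a-1\in[1,3]$. Take two actions $a_0,a_1$, the threshold $1/2$, and
\[
\cK=\bigl\{g=(\tfrac12-v,\ \tfrac12+v^b):\ 0\leq v\leq\tfrac14\bigr\}.
\]
A policy is feasible in model $v$ exactly when its weight on $a_0$ is at least $\lambda(v)$, where $\lambda(0)=0$ and $\lambda(v)=v^{b-1}/(1+v^{b-1})$ for $v>0$. Let $v_0=T^{-1/(b+1)}$, so that $v_0^{-2}=T^a$. Take $T$ large enough that $v_0\leq1/4$.

\paragraph{Lower bound}
Take the model $v=0$ and $n=(v_0^{-2}/2,T/2)$, and let $y$ be the point mass at $a_1$. The model $v_0$ is a neighbor, because $v_0^{2b}\leq1/T$. A certified policy thus has weight $\lambda\geq v_0^{b-1}/2$ on $a_0$, and $1/T=v_0^{b+1}\leq2\lambda v_0^2$. Its distance from $y$ is $2\lambda$, and its information is at most $2\lambda v_0^2+2/T\leq6\lambda v_0^2$. The ratio is therefore at least $T^a/3$.

\paragraph{Upper bound}
The case $b=1$ is trivial, so let $b>1$. Fix a model $v$, counts $n\in(0,T]^2$, and a vector $y$ that is feasible in a neighboring model. Put $\xi=n_{a_0}^{-1/2}$. Playing $a_0$ gives a ratio of at most $2\xi^{-2}$, so we may assume $\xi\leq v_0$.

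All neighbors lie in $[v-\xi,v+\xi]\cap[0,1/4]$. Some certified policy is therefore at a distance from $y$ of at most twice the oscillation of $\lambda(\cdot)$ on this interval. Its information is at least $\max\{\lambda(v)\xi^2,1/T\}$.

If $v\leq2v_0$, the oscillation is $\mathcal O(v_0^{b-1})$, and the ratio is $\mathcal O(Tv_0^{b-1})=\mathcal O(T^a)$. If $v>2v_0$, the oscillation is $\mathcal O(v^{b-2}\xi)$, and the information is at least $\xi\sqrt{\lambda(v)/T}$. Since $b\leq3$, the ratio is then
\[
\mathcal O\bigl(\sqrt T\,v^{(b-3)/2}\bigr)=\mathcal O\bigl(\sqrt T\,v_0^{(b-3)/2}\bigr)=\mathcal O(T^a).
\]
Thus $\sup_\theta\fR_T(\theta)$ is of order $T^a$.\qed

\section{Proof of Theorem~\ref{thm:search}}\label{app:search}
\paragraph{Upper bound}
Under Lemma~\ref{lem:good}(i), all policies are feasible and any answer is correct. If episode $t$ is executed, then $n_t$ is unresolved, because $\cC_t\subseteq\cN_\theta(n_t)$. Some policy in $\cS_\theta(n_t)\subseteq\cS_t$ thus has information at least $1/\fT(\theta)$. By Lemma~\ref{lem:compare}(c), the greedy policy has $\iota_t\geq1/(\kappa^2\fT(\theta))$. Lemma~\ref{lem:good}(ii) then bounds the number of episodes by $16Du^2\kappa^2\fT(\theta)=1296D^7u^4\fT(\theta)$.

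\paragraph{Lower bound}
Fix an unresolved $n$, and let $\iota^\star=\max_{p\in\cS_\theta(n)}\iota_{\theta,n}(p)$. We use the stopped history of Appendix~\ref{app:lower}. By Helly's theorem, there are at most $D^L$ models in $\cN_\theta(n)$ such that every answer is wrong in one of them. In each of these models, a wrong answer has probability at most $\delta_0$. By Lemma~\ref{lem:measure}, the $\Prob_\theta$-probability that $\cE$ holds and the stopped history contains an answer is at most $D^L\sqrt{3\delta_0}<0.01$.

Next, apply Lemma~\ref{lem:helly} to $\cU=\{p:\iota_{\theta,n}(p)\geq2\iota^\star\}$. With probability at least $0.97$, the stopped history contains no answer and only policies with information below $2\iota^\star$. On this event, the learner reaches episode $\tau$, and $\tau>\epsilon_0/(2\iota^\star)$. Letting $1/\iota^\star$ increase to $\fT(\theta)$ completes the proof.\qed

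\end{document}
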